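# Two-Stage Versus Fully Adaptive Attribute-Efficient Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean function of $n$ variables, at most $r$ of them relevant, is to be identified by deterministic membership queries. With or without adaptivity, the optimal query number is only known to lie between $\Omega(2^r\log n)$ and $O(r2^r\log n)$. These bounds leave room for adaptivity to save a factor $r$. We compare the optima directly, without determining them. Our main result is that two stages of queries are as good as any number of stages, up to an absolute constant factor, for all $n\ge 2r\ge4$. The factor tends to 1 when $\log n$ lies between $\omega(\log r)$ and $o(2^r/r^9)$. For a single stage we reduce the possible loss from $O(r)$ to $O(\sqrt r)$, for almost all $r$. We also show that if the probabilistic bound $O(r2^r\log n)$ is optimal for nonadaptive learners, then it is optimal for adaptive learners.

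**Keywords:** membership queries, relevant variables, two-stage learning, nonadaptive learning, universal families, probabilistic method

## 1. Introduction

We ask how many queries a learner can save by seeing answers before choosing further queries. The setting is the exact learning of Boolean functions with few relevant variables, as in Damaschke (2000). The model and the results come first, followed by the definitions used in the proofs.

### 1.1. The learning model

Let $Rel(n,r)$ consist of the functions $f:\{0,1\}^n\to\{0,1\}$ that depend on at most $r$ variables. The learner knows $n$ and $r$, and must identify an unknown $f\in Rel(n,r)$ by asking for values $f(x)$. Queries are submitted in stages. Those of one stage are asked simultaneously and may depend on all answers from earlier stages.

We write $Q_k(r,n)$ for the smallest worst-case total number of queries of a learner with at most $k$ stages, and $Q_\infty(r,n)$ if the number of stages is unrestricted. Thus $Q_1$ is the nonadaptive and $Q_\infty$ the adaptive complexity. All learners are deterministic. Random choices in our proofs serve only to show that suitable query sets exist.

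Unless stated otherwise, $n\ge2r\ge4$. Constants hidden in $O(\,)$ and $\Omega(\,)$ depend on neither $n$ nor $r$.

### 1.2. Our results

Let $U(r,n)$ be the minimum size of an $(n,r)$-universal family (Definition 1.1). Damaschke (2000) proved
$$U(r,n)\le Q_\infty(r,n)\le U(r,n)+r\lceil\log n\rceil .$$
His learner needs about $r\log n$ stages. He asked whether about $\log n$ stages would do without increasing the query number. He also showed that nonadaptive learning essentially attains the probabilistic upper bound $O(r2^r\log n)$ on $U(r,n)$.

However, the lower bound on $U(r,n)$ is only $\Omega(2^r\log n)$. If universal families can be much smaller than random ones, the adaptive learner profits from them at once. The question is whether a learner with one or two stages can profit as well.

For two stages the answer is yes (Theorem 3.5). We prove
$$Q_2(r,n)\le U(r,n)+O(2^r\log n),\qquad\text{hence}\qquad Q_2(r,n)=\Theta(Q_\infty(r,n)).$$
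Moreover, $Q_2/Q_\infty\to1$ whenever $\log r=o(\log n)$ and $\log n=o(2^r/r^9)$. In this range, which reaches from superpolynomial to doubly exponential $n$, the learner can do asymptotically optimal work after looking at the answers only once.

For one stage we prove (Theorem 4.1)
$$Q_1(r,n)\le U(r+t,n)+O(r2^{r-t}\log n)\qquad(0\le t\le 1+\log r).$$
It follows that $Q_1=O(\sqrt r\,Q_\infty)$ for almost all $r$, in the sense of Corollary 4.2. It also follows that the bound $O(r2^r\log n)$ is tight for $Q_1$ if and only if it is tight for $Q_\infty$. We do not obtain a constant factor for one stage, except for unate functions (Section 5).

The two-stage learner works as follows. Its first stage consists of a universal family and some random assignments, far fewer than nonadaptive learning by random assignments would need. Afterwards, the disagreement between any two remaining candidates is governed by a small set of exceptional patterns. By universality, each such pattern occurs in some query already asked, but the learner does not know in which. We show how to reproduce the pattern with sufficient probability nevertheless. For large $n$ this is done by random affine combinations, over $GF(2)$, of earlier queries.

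### 1.3. Related work

The bounds on $U(r,n)$ go back to Kleitman and Spencer (1973); see also Seroussi and Bshouty (1988). The bipartite graphs and the feasible sets used below are taken from Damaschke (2000). Bshouty and Costa (2018) removed an additive term from his nonadaptive bound and obtained $Q_1=O(r2^r\log n)$. To our knowledge, the resulting factor $O(r)$ is the best published bound on $Q_k/Q_\infty$ for any constant $k$.

Learners with few stages and moderate computation time appear in Damaschke (1998, 2003) and Bshouty and Costa (2018). The latter paper has a deterministic two-stage learner with $O(r^32^r\log n)$ queries. It also treats randomized learners that may err. The lower bound $U(r,n)$ does not apply to these.

Our main theorem has an analogue in group testing, where two stages attain the adaptive optimum up to a constant factor (De Bonis, Gąsieniec, & Vaccaro, 2005). There the optimum is known, and the first stage produces a short list of candidate variables. Our first stage need not produce such a list.

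Section 2 adapts the classical fact that a random graph has only small components outside its giant one (Erdős & Rényi, 1960). The thinning argument in it is a standard device of percolation theory. Changing a sparse random set of variables in order to isolate one relevant variable is familiar from junta testing (Fischer et al., 2004).

### 1.4. Some terminology

An assignment is an element of $\{0,1\}^n$, and $x|R$ is the restriction of $x$ to a set $R$ of variables. An *$r$-set* is a set of exactly $r$ variables. The $2^r$ assignments on an $r$-set $R$ are the *cells* of $R$. We abbreviate "relevant variable" by RV, and $\log$ is to base 2.

To *perturb* an assignment means to flip every variable independently with probability $1/(2r)$. Since $(1-1/(2r))^{2r}\ge1/4$, the following holds for any set of at most $2r$ variables:
$$\Pr[\text{exactly $i$ prescribed variables of the set are flipped}]\ \ge\ \tfrac14(2r)^{-i}.\tag{1}$$

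### 1.5. Special assignment families and their graphs

**Definition 1.1.** A family $A$ of assignments is *$(n,r)$-universal* if every cell of every $r$-set is the restriction of a member of $A$.

We recall some known properties.

**Fact 1.2.**

1. *For $n\ge r\ge 2$ we have $U(r,n)\le U(r,n+1)$, $\ 2U(r,n)\le U(r+1,n+1)$, and $U(r,n)=O(r2^r\log n)$.*
2. *For $n\ge2r\ge4$ we have $2^{r-3}\log n\le U(r,n)\le Q_\infty(r,n)$.*

**Proof:** For part 1, respectively delete a variable, split the family according to the last variable, and take random assignments.

In an $(n,2)$-universal family no two variables agree throughout, so $U(2,n)\ge\log n$. Hence $U(r,n)\ge2^{r-2}\log(n-r+2)\ge2^{r-3}\log n$. Finally, a learner who receives only answers 0 must exclude every conjunction of $r$ literals, so its queries form a universal family. □

**Definition 1.3.** Let $F$ be a family of assignments, and let $R\ne T$ be $r$-sets. Put
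$$Z=R\cap T,\qquad X=R\setminus T,\qquad Y=T\setminus R,\qquad s=|X|=|Y|.$$
The vertices of the bipartite graph $G_F(R,T)$ are the cells of $R$ and the cells of $T$. Every $x\in F$ contributes an edge between $x|R$ and $x|T$.

- The *block* of an assignment $z$ on $Z$ consists of the $2^s$ cells of $R$ and the $2^s$ cells of $T$ that extend $z$.
- An assignment $x$ *leaves* a vertex set $D$ if exactly one of $x|R$ and $x|T$ is in $D$. The set $D$ is *closed* if no member of $F$ leaves it.
- A vertex set is *thin* if, in every block, it contains at most half of the cells of $T$.
- The *ball* around a cell $q$ of $T$ consists of the cells of $T$ that differ from $q$ in at most three variables, all of them in $Y$.

Every edge lies within a block, and the block of $z$ induces the graph $B(X,Y,z)$ of Damaschke (2000). Subsets of thin sets are thin. A ball lies in one block and has $(s^3+5s+6)/6\ge\max\{s,s^3/6\}$ cells.

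Now let $f$ have its RVs in $R$, and let $h$ have its RVs in $T$. Color the cells of $R$ by the values of $f$, and the cells of $T$ by the values of $h$. In each block, call *rare* the color that is less frequent among the cells of $T$, choosing color 0 in case of a tie. Let $D(f,h)$ be the set of all vertices, on both sides, that have the rare color of their block.

**Lemma 1.4.** *The set $D(f,h)$ is thin. An assignment $x$ leaves it if and only if $f(x)\ne h(x)$. For fixed $T$ and $h$, the cells of $T$ that belong to it depend only on $Y$.*

**Proof:** The first and last statements follow from the definition of the rare color. For the second, note that $x|R$ and $x|T$ lie in the same block. Their colors differ exactly if one of them is rare and the other is not. □

In particular, $D(f,h)$ is closed whenever $f$ and $h$ agree on $F$.

## 2. Adding random assignments

In this section we show that a few random assignments, added to any given family, make all thin closed sets small. For a vertex set $E$, let $cl(E)$ be the union of the connected components that meet $E$.

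**Lemma 2.1.** *Let $A$ be a fixed family, $0<\theta\le1/2$, and $d=6\ln(2/\theta)$. Let $P$ consist of independent uniform assignments whose number is Poisson distributed with mean $d2^r$. Then, for every vertex set $E$ of $G_{A\cup P}(R,T)$ and every $j$,*
$$\Pr[\,cl(E)\text{ is thin and has at least $j$ vertices}\,]\le\theta^j .$$

**Proof:** Let $D\supseteq E$ be thin, and let $c(D)$ be the probability that a uniform assignment leaves $D$. Suppose that $D$ contains fractions $\alpha$ and $\beta\le1/2$ of the cells of $R$ and $T$ in some block. Conditioned on this block, the probability of leaving $D$ is
$$\alpha(1-\beta)+\beta(1-\alpha)\ \ge\ \max\{\alpha/2,\beta\}\ \ge\ (\alpha+\beta)/3 .$$
Averaging over the blocks gives $2^rc(D)\ge|D|/3$.

If some member of $A$ leaves $D$, then $cl(E)=D$ is impossible. Otherwise, let $I_D$ be the event that every vertex of $D$ is joined to $E$ by a path inside $D$. Then $cl(E)=D$ holds if and only if $I_D$ holds and no member of $P$ leaves $D$. These two events concern disjoint sets of assignments, so they are independent in the Poisson model. Indicating the parameter by a subscript, we get
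$$\Pr\nolimits_d[cl(E)=D]=\Pr\nolimits_d[I_D]\;e^{-d2^rc(D)},$$
and likewise with $d/2$ in place of $d$.

Deleting every member of $P$ independently with probability $1/2$ yields the model with parameter $d/2$. If $I_D$ holds, it is witnessed by a forest with at most $|D|$ edges, which survives with probability at least $2^{-|D|}$. Thus $\Pr_d[I_D]\le2^{|D|}\Pr_{d/2}[I_D]$, and
$$\Pr\nolimits_d[cl(E)=D]\le2^{|D|}e^{-d|D|/6}\Pr\nolimits_{d/2}[cl(E)=D]=\theta^{|D|}\Pr\nolimits_{d/2}[cl(E)=D].$$
Sum over all thin $D$ with $|D|\ge j$. The probabilities on the right add up to at most 1. □

**Lemma 2.2.** *Let $A$ be any family and $0<\theta\le1/2$. Put*
$$\kappa=\left\lceil\frac{12\,r\log n}{\log(1/\theta)}\right\rceil,\qquad K=\kappa+6\cdot2^r\sqrt\theta .$$
*There is a family $P$ of size $O(2^r\log(1/\theta))$ such that all graphs $G_{A\cup P}(R,T)$ have the following properties.*

*(a) Every thin connected component has fewer than $\kappa$ vertices.*

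*(b) Every thin closed set has at most $K$ vertices.*

*(c) If a thin closed set contains a ball, then $s^3\le6\kappa$.*

*(d) A thin closed set contains balls in at most $\kappa+3\cdot2^r\theta^{s/2}$ blocks.*

**Proof:** Choose $P$ as in Lemma 2.1, and fix $R,T$. Note that $\theta^{\kappa/2}\le n^{-6r}$ and $2^{r+1}\le n^r$. If a set $E$ lies in a thin closed set, then $cl(E)$ is thin. For a fixed $E$, this has probability at most $\theta^{|E|}$.

Apply Lemma 2.1 to single vertices, with $j=\kappa$. It shows that (a) fails with probability at most $2^{r+1}\theta^\kappa\le n^{-6r}$. The same bound holds for (c), because there are at most $2^r$ balls, and they have more than $\kappa$ cells if $s^3>6\kappa$.

If (b) fails, then some $j=\kappa+\lceil e2^{r+1}\sqrt\theta\rceil$ vertices lie in a thin closed set. This has probability at most
$$(e2^{r+1}/j)^j\,\theta^j\le\theta^{j/2}\le n^{-6r}.$$

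If (d) fails, then some $j=\kappa+\lceil e2^r\theta^{s/2}\rceil$ balls from different blocks lie in a thin closed set. Their union has at least $sj$ cells, so the probability is at most
$$(e2^r/j)^j\,\theta^{sj}\le\theta^{sj/2}\le n^{-6r}.$$

There are at most $n^{2r}$ pairs $R,T$, so the total failure probability is at most $4n^{-4r}<1/2$. By Markov's inequality, $|P|\le2d2^r$ with probability at least $1/2$. □

Properties (b)–(d) persist when further assignments are added, because no new closed sets arise.

## 3. Learning in two stages

The first stage will always be a family $F\supseteq A\cup P$. Here $A$ is an $(n,r)$-universal family of size $U(r,n)$, and $P$ comes from Lemma 2.2.

Consider the situation after the answers on $F$ have arrived. An $r$-set $R$ is *feasible* if any two members of $F$ that agree on $R$ received the same answer. Since $A$ is universal, a feasible $R$ determines exactly one function $f_R$ that has its RVs in $R$ and fits all answers. The unknown function is one of the $f_R$.

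For feasible $R\ne T$ we write $D(R,T)=D(f_R,f_T)$. By Lemma 1.4 this set is thin and closed. A variable is *doubtful* if some feasible set omits it. In particular, all variables of $Y=T\setminus R$ are doubtful.

### 3.1. The second stage

We first reduce the design of the second stage to a sampling problem. The distribution $\nu_T$ below may depend on the answers and on $T$, but it must serve all $R$ at once.

**Lemma 3.1.** *Let $M\ge 1$. Suppose that every feasible $T$ has a distribution $\nu_T$ on assignments such that*
$$\Pr_{x\sim\nu_T}[\,x|R=p\,]\ge1/M$$
*for every feasible $R\ne T$ and every cell $p$ of $R$ in $D(R,T)$. Then one further stage of $O(r^3M\log n)$ queries identifies the unknown function.*

**Proof:** Take one feasible set and, for each of its doubtful variables, a feasible set omitting that variable. This gives a list of at most $r+1$ feasible sets such that every doubtful variable is omitted by one of them.

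Consider the following experiment. Choose $T$ uniformly from the list, draw $x$ from $\nu_T$, and let $x'$ be a perturbation of $x$.

Let $R,R'$ be feasible with $f_R\ne f_{R'}$. Then $f_R$ has an RV $v\notin R'$, since only one function with RVs in $R'$ fits the answers. The variable $v$ is doubtful, so some $T$ on the list omits it. There are two cells of $R$ that differ only in $v$ and have different values under $f_R$. As $v\notin T$, they lie in the same block of $G_F(R,T)$. One of them, say $p$, therefore belongs to $D(R,T)$.

By (1), with probability at least $1/(8r(r+1)M)$ the experiment chooses this $T$, draws an $x$ with $x|R=p$, and flips $v$ but no other variable of $R\cup R'$. In that case
$$f_R(x)\ne f_R(x')\qquad\text{and}\qquad f_{R'}(x)=f_{R'}(x').$$
Hence one of $x,x'$ distinguishes the two functions.

There are at most $n^{2r}$ pairs $R,R'$. With positive probability, $O(r^3M\log n)$ independent experiments distinguish all pairs of different candidates. Fix one such outcome as the second stage. □

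The *boundary* $\Gamma(T)$ of a feasible $T$ is the set of cells of $T$ at which flipping some doubtful variable changes $f_T$.

**Lemma 3.2.** *If every thin closed set has at most $b$ vertices, then $|\Gamma(T)|\le2rb$.*

**Proof:** Let $w\in T$ be doubtful, and let $R$ be a feasible set omitting $w$. Two cells of $T$ that differ only in $w$ lie in the same block of $G_F(R,T)$. If their values differ, one of them is in $D(R,T)$. So each $w$ contributes at most $b$ pairs of cells. □

### 3.2. Many variables: affine combinations

Every cell $p$ required in Lemma 3.1 occurs in some member of $A$. Sampling single members is not good enough for large $n$, because the number of plausible members can grow with $n$. Their restrictions to $R$, however, span a space whose dimension does not grow with $n$. We can sample from this space without knowing $R$.

**Theorem 3.3.** *If $n\ge2^r$, then $Rel(n,r)$ can be learned with $U(r,n)+O(2^r\log n)$ queries in the first stage and $O(2^{0.6r}\log n)$ queries in the second.*

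**Proof:** For $r<20$ the known bound $Q_1=O(r2^r\log n)$ suffices, so let $r\ge20$. Apply Lemma 2.2 with $\theta=n^{-240}$, and take $F=A\cup P$. Then $|P|=O(2^r\log n)$, $\kappa=\lceil r/20\rceil$, and $K<\kappa+1$. Hence every thin closed set has at most $\kappa\le r/10$ vertices.

Fix a feasible $T$. Let $N$ be the set of cells of $T$ within Hamming distance $r/10$ of $\Gamma(T)$. The binary entropy of $1/10$ is below $0.47$, so Lemma 3.2 gives $|N|\le r^2\,2^{0.47r}$.

Define $\nu_T$ as follows. Choose $q\in N$ uniformly, and then choose a uniform element of the affine hull, over $GF(2)$, of
$$A_q=\{a\in A: a|T=q\}.$$
If $N$ is empty, any distribution may be taken.

Let $R\ne T$ be feasible, and let $p$ be a cell of $R$ in $D=D(R,T)$. By universality there is $a\in A$ with $a|R=p$. Since $D$ is closed, it contains $q=a|T$.

We claim that $q\in N$. Since $D$ is thin, the block of $q$ contains a cell of $T$ outside $D$. Take a shortest sequence of flips of variables in $Y$ that leads from $q$ to such a cell. All cells on the way except the last belong to $D$, so there are at most $r/10$ flips. The last flip concerns a doubtful variable and changes $f_T$. This proves the claim.

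Condition on the choice of this $q$. Restriction to $R$ is a linear map, so $x|R$ is uniform on the affine hull of $\{a'|R: a'\in A_q\}$. All cells in the latter set are adjacent to $q$ and thus lie in $D$. Their affine hull consequently has at most $2^{r/10}$ elements, and $p$ is one of them.

Lemma 3.1 therefore applies with $M=r^2\,2^{0.57r}$. The second stage has $O(r^52^{0.57r}\log n)=O(2^{0.6r}\log n)$ queries. □

### 3.3. Fewer variables: perturbed queries

For smaller $n$, or with fewer random assignments, the sets $D(R,T)$ can be too large for the preceding argument. We now add perturbed members of $A$ to the first stage. They guarantee that few members of $A$ lie near the boundary, so that we can sample these directly. Cells of $D(R,T)$ far from the boundary are handled by parts (c) and (d) of Lemma 2.2.

**Theorem 3.4.** $\;Q_2(r,n)\le\bigl(1+O(1/r)\bigr)\,U(r,n)+O(2^r\log r+r^9\log^2n)$.

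**Proof:** *The first stage.* Apply Lemma 2.2 with $\theta=r^{-20}n^{-1/r}$. Then
$$\kappa\le12r^2,\qquad K=O(2^rr^{-10}),\qquad |P|=O\bigl(2^r\log r+2^r(\log n)/r\bigr).$$

Let $\pi$ be the distribution of a perturbed uniform member of $A$. Draw a family $P'$ of $\lceil|A|/r\rceil$ independent samples from $\pi$. There are at most $n^{2r}(2^{r+1}+1)^K$ triples $(R,T,D)$ in which $D$ is a set of at most $K$ vertices. If $\pi$ leaves $D$ with probability more than $\varepsilon$, then the probability that no member of $P'$ leaves $D$ is at most $e^{-\varepsilon|A|/r}$. By the union bound we can fix $P'$ and
$$\varepsilon=O\bigl(r^2(K+\log n)/|A|\bigr)$$
such that, for all these triples,
$$\text{if no member of $P'$ leaves $D$, then }\Pr_{x\sim\pi}[x\text{ leaves }D]\le\varepsilon .\tag{2}$$

The first stage is $F=A\cup P\cup P'$. By Fact 1.2, its size is $(1+O(1/r))U(r,n)+O(2^r\log r)$. From (2), Lemma 1.4 and Lemma 2.2(b) we get, for all feasible $R,T$,
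$$\Pr_{x\sim\pi}[f_R(x)\ne f_T(x)]\le\varepsilon .\tag{3}$$
Now fix a feasible $T$.

*Queries near the boundary.* For a doubtful $w\in T$, a *$w$-pair* consists of two cells of $T$ that differ only in $w$ and have different values under $f_T$. Let $B_w$ be the set of all $a\in A$ for which both cells of some $w$-pair are within Hamming distance 3 of $a|T$. Let $B$ be the union of the $B_w$.

To bound $|B_w|$, fix a feasible $R$ omitting $w$. From any $a\in B_w$ we obtain two assignments, each by flipping at most three variables of $T$, which differ only in $w$ and have different values under $f_T$. They have the same value under $f_R$. So $f_R$ and $f_T$ disagree on one of them.

By (1), a perturbation of $a$ coincides with this assignment on $R\cup T$ with probability at least $1/(32r^3)$. Now (3) yields $|B_w|\le32r^3\varepsilon|A|$, and thus
$$|B|=O\bigl(r^6(K+\log n)\bigr)=O(2^rr^{-4}+r^6\log n).\tag{4}$$

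*Blocks that contain balls.* Let $C$ be the set of pairs $(Y,z)$ such that, for some feasible $R\neq T$ with $T\setminus R=Y$, the set $D(R,T)$ contains a ball in the block of $z$. Put
$$W=\sum_{(Y,z)\in C}2^{|Y|}.$$
Balls consist of cells of $T$. By Lemma 1.4, all feasible $R$ with the same $Y$ therefore contribute the same pairs. By Lemma 2.2(d), a set $Y$ of size $s$ occurs in at most $12r^2+3\cdot2^rr^{-10s}$ pairs. By Lemma 2.2(c), it occurs only if $s\le5r^{2/3}$. There are at most $r^s$ sets $Y$ of size $s$, so
$$W\le\sum_{1\le s\le5r^{2/3}}(2r)^s\bigl(12r^2+3\cdot2^rr^{-10s}\bigr)=2^{O(r^{2/3}\log r)}+O(2^rr^{-9})=O(2^rr^{-9}).\tag{5}$$

*The distribution.* Let $\nu_T$ use each of the following rules with probability $1/2$.

1. Choose a uniform member of $B$.
2. Choose $(Y,z)\in C$ with probability $2^{|Y|}/W$. Assign $z$ to $T\setminus Y$, and independent uniform bits to all other variables.

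If $B$ or $C$ is empty, the corresponding rule returns an arbitrary assignment.

Let $R\ne T$ be feasible, and let $p$ be a cell of $R$ in $D=D(R,T)$. As before, choose $a\in A$ with $a|R=p$, and note that $q=a|T$ lies in $D$.

Suppose first that the ball around $q$ is not contained in $D$. Then some sequence of at most three flips of variables in $Y=T\setminus R$ changes the value of $f_T$. One of its steps is a $w$-pair with $w$ doubtful. Hence $a\in B$, and rule 1 produces $p$ with probability at least $1/|B|$.

Otherwise $(Y,z)\in C$, where $z$ is the restriction of $p$ to $R\cap T$. Since $|R\setminus T|=|Y|$, rule 2 produces $p$ with probability at least $(2^{|Y|}/W)\,2^{-|Y|}=1/W$.

By (4) and (5), Lemma 3.1 applies with $M=O(2^rr^{-4}+r^6\log n)$. The second stage thus has $O(2^r(\log n)/r+r^9\log^2n)$ queries. By Fact 1.2, the first of these terms is $O(U(r,n)/r)$. □

Together, the two strategies give the main result.

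**Theorem 3.5.** *For all $n\ge2r\ge4$,*
$$Q_\infty(r,n)\le Q_2(r,n)\le U(r,n)+O(2^r\log n)=O(Q_\infty(r,n)).$$
*Moreover,*
$$\frac{Q_2(r,n)}{Q_\infty(r,n)}\le1+O\!\left(\frac1r+\frac{\log r}{\log n}+\frac{r^9\log n}{2^r}\right).$$

**Proof:** For $n\ge2^r$, the upper bound on $Q_2$ follows from Theorem 3.3. For $n<2^r$, use Theorem 3.4. Each of $U(r,n)/r$, $2^r\log r$ and $r^9\log^2n$ is then $O(2^r\log n)$. The comparisons with $Q_\infty$ follow from Theorem 3.4 and $Q_\infty\ge U(r,n)\ge2^{r-3}\log n$. □

The first bound also gives $Q_2/Q_\infty\to1$ along any sequence of parameters with $U(r,n)/(2^r\log n)\to\infty$. We do not know whether the ratio tends to 1 with $r$ uniformly in $n$.

### 3.4. Remark: Auxiliary computations

Our theorems count queries only. Their proofs use nothing about $A$ except universality and its size. Any future construction of small universal families can therefore be inserted directly. Given the answers of the first stage, the feasible sets and descriptions of the distributions $\nu_T$ can be computed by exhaustive search in $n^{O(r)}$ time. We make no claim of polynomial running time.

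## 4. Nonadaptive learning

Without a second stage, no nonempty thin closed set may remain. Random assignments eliminate the large thin components. Universality of slightly higher order eliminates the small ones.

**Theorem 4.1.** *For every integer $t$ with $0\le t\le1+\log r$,*
$$Q_1(r,n)\le U(r+t,n)+O(r2^{r-t}\log n).$$

**Proof:** Note that $r+t\le2r\le n$. Let $A$ be a minimum $(n,r+t)$-universal family. Apply Lemma 2.2 with $\log(1/\theta)=12r2^{-t}\log n$, which is at least 1. Then $\kappa=2^t$ and $|P|=O(r2^{r-t}\log n)$.

Suppose that two different functions $f,h\in Rel(n,r)$ agree on $A\cup P$. Choose $r$-sets $R$ and $T$ containing their respective RVs. Universality implies $R\ne T$. By Lemma 1.4, the set $D=D(f,h)$ is thin, closed and nonempty. No vertex is isolated, so $D$ contains a cell $p$ of $R$.

Fix $\min\{s,t\}$ variables of $Y$. Every assignment on them occurs together with $p$ in some member of $A$. Hence $p$ has at least $2^{\min\{s,t\}}$ neighbors, all in $D$. If $s\le t$, these are all the cells of $T$ in the block of $p$, which contradicts thinness. If $s>t$, the component of $p$ is thin and has more than $2^t=\kappa$ vertices, which contradicts Lemma 2.2(a). □

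To compare $Q_1$ with $Q_\infty$ we need $U(r+t,n)$ to be about $2^tU(r,n)$. We cannot prove this for every $r$. It holds for almost every $r$, because the normalized quantity $U/2^r$ is monotone and grows by only a linear factor in total.

**Corollary 4.2.** *Let $m\ge\rho\ge2$ be integers. For all but $O(\log^2\rho)$ of the values $r\in\{2,\dots,\rho\}$, the following holds with $n=m+r$:*
$$Q_1(r,n)=O\Bigl(\sqrt{r2^r\log n\cdot Q_\infty(r,n)}\Bigr)=O\bigl(\sqrt r\;Q_\infty(r,n)\bigr).$$

**Proof:** Put $w(r)=U(r,m+r)/2^r$. By Fact 1.2, $w$ is nondecreasing and $w(2\rho)/w(2)=O(\rho)$. Let $\tau=1+\lfloor\log\rho\rfloor\le\rho$. Call $r\le\rho$ *regular* if $w(r+\tau)\le2w(r)$.

Along a residue class modulo $\tau$, the function $w$ more than doubles after every irregular value. So each class contains $O(\log\rho)$ irregular values, and there are $O(\log^2\rho)$ in all. For regular $r$ and $t\le\tau$ we have
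$$U(r+t,n)\le U(r+t,n+t)\le2^{t+1}U(r,n).\tag{6}$$

Write $U(r,n)=u\,2^r\log n$, so that $1/8\le u=O(r)$. Choose $t=\max\{0,\lfloor\frac12\log(r/u)\rfloor\}$. This integer is at most $1+\log r$, and hence at most $\tau$. Theorem 4.1 and (6) give
$$Q_1(r,n)=O\bigl((2^tu+r2^{-t})\,2^r\log n\bigr)=O\bigl(\sqrt{ru}\;2^r\log n\bigr).$$
Both assertions now follow from $Q_\infty\ge U(r,n)$ and $u\ge1/8$. □

**Corollary 4.3.** *The bound $Q_1(r,n)=\Omega(r2^r\log n)$ holds for all $n\ge2r\ge4$ if and only if the same bound holds for $Q_\infty(r,n)$.*

**Proof:** One direction follows from $Q_\infty\le Q_1$. For the other, suppose that $Q_1(r,n)\ge c\,r2^r\log n$ throughout. Choose a constant $t$ for which the last term of Theorem 4.1 is at most half of this bound. Then $U(r+t,n)\ge(c/2)\,r2^r\log n$ for all large $r$. Substituting $r-t$ for $r$ gives the assertion for large $r$. Fact 1.2 covers the remaining values. □

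Whether $Q_1=O(Q_\infty)$ remains open. Parity functions show where our argument stops. If $s=t+1$, then $(n,r+t)$-universality does not prevent the parities of $X$ and $Y$ from agreeing throughout a block. Such a block has components with at most $2^{t+1}$ vertices.

## 5. Unate functions

A function is *unate* if it becomes monotone after some of its variables are complemented. This excludes parities of two or more variables, and an elementary argument then gives a constant factor for one stage.

**Fact 5.1.** *Every $(n,r+1)$-universal family learns the unate functions of $Rel(n,r)$ nonadaptively.*

**Proof:** Let $f\ne h$ be unate, with RVs in the $r$-sets $R$ and $T$. It suffices to force $f(x)\ne h(x)$ by fixing at most $r+1$ variables. This is immediate if $R=T$. Otherwise fix an assignment $z$ on $Z$ that extends to a point of disagreement. If one of the resulting functions $f_z$ on $X$ and $h_z$ on $Y$ is constant, we need only fix the $s$ variables of the other.

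So let both be nonconstant. As $X$ and $Y$ are disjoint, we may assume that both are monotone. Raise the variables of $X$ from 0 to 1 one at a time, and let $f_z$ change in step $i$. Setting the first $i$ variables to 1 forces the value 1. Setting the last $s-i+1$ variables to 0 forces the value 0. The same holds for $h_z$, with some index $j$.

Hence disagreement can be forced with $i+s-j+1$ variables outside $Z$, and also with $j+s-i+1$ of them. One of these numbers is at most $s+1$. □

Conjunctions of literals are unate, so the adaptive lower bound $U(r,n)$ holds for this class too. By (6), one stage is within a factor 4 of the adaptive optimum for unate functions, for every regular $r$ in Corollary 4.2.
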